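\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\hypersetup{hidelinks}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Nonconvergence of Nonuniform Monte Carlo Optimistic Policy Iteration: A Proof Without Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen~\cite{Chen2026} showed that Monte Carlo optimistic policy iteration, run with a scalar stepsize and a fixed nonuniform distribution of starting states, can fail to converge in a discounted MDP with three states and two actions. That proof certifies an attracting periodic orbit by interval arithmetic on a computer. We prove the same theorem, for the same MDP, sampling distribution, estimator and stepsizes, by a short argument that can be checked by hand. In place of the orbit we use a large polygon to which every mean-field trajectory starting in it must return. A compactness argument and Doob's inequality then handle the noise. The method also gives a second three-state example, which needs no numerical work and whose sampling distribution can be arbitrarily close to uniform.
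\end{abstract}

\section{Introduction}

Monte Carlo optimistic policy iteration (OPI) keeps an estimate $J_t$ of the optimal cost of a Markov decision process (MDP). At each step it draws a state $I_t$, simulates from that state a policy that is greedy for $J_t$, and moves one coordinate toward the observed return $R_t$:
\begin{equation}\label{eq:rec}
 J_{t+1}=J_t+\gamma_t e_{I_t}\bigl(R_t-J_t(I_t)\bigr),\qquad \Prob(I_t=i)=q_i .
\end{equation}
Tsitsiklis~\cite{Tsitsiklis2002} proved convergence for uniform $q$. The nonuniform case was settled by Chen~\cite[Theorem~1]{Chen2026}, who found an MDP on which \eqref{eq:rec} has positive probability of not converging.

Chen's proof locates a periodic orbit of the mean field to within $10^{-30}$, by a Krawczyk test on nine polynomial equations. It checks the policies along the orbit with Bernstein expansions of degree $40$, and bounds the derivative of a Poincar\'e map in $100$-digit interval arithmetic. It then follows the noisy recursion through six policy switches.

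Nonconvergence requires much less. It is enough to have a piece of a plane that trajectories leave and later cross again, away from its edge. The return map need not contract, or even be single-valued. The piece can therefore be large, and crude inequalities suffice to show that trajectories come back to it.

\paragraph{Contributions.}
We give a self-contained proof of Chen's theorem on its original data. The numerical input is a table of seven policy values to two decimals and a few evaluations of powers and exponentials. We also isolate the mechanism in an MDP with only two greedy policies, where the return property comes from factoring a quadratic. A reader who wants only the existence of a three-state, two-action counterexample can read Section~\ref{sec:mechanism} in place of Section~\ref{sec:return}.

\paragraph{Organization.}
Earlier work is discussed in Section~\ref{sec:literature}, and notation is fixed in Section~\ref{sec:setup}. The theorem appears in Section~\ref{sec:main}. Its deterministic part is proved in Section~\ref{sec:return} and its stochastic part in Section~\ref{sec:lift}. Section~\ref{sec:mechanism} treats the two-policy example, and Section~\ref{sec:discussion} concludes. Chen's data are reproduced in Appendix~\ref{app:data}.

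\section{Literature review and relation to prior work}\label{sec:literature}

\paragraph{Counterexamples for optimistic policy iteration.}
Bertsekas and Tsitsiklis~\cite[Example~5.12]{BT1996} showed that a two-state ``stay or move'' problem can oscillate when the update frequencies are unrestricted; see also Liu~\cite{Liu2021}. For action values, Oliviers and Vinnicombe give counterexamples in which the sampling law depends on the current greedy policy~\cite{OV2026b}, and prove convergence when the actions of each state are sampled equally often~\cite{OV2026a}. For \eqref{eq:rec} with a fixed law $q$, the only earlier proof of nonconvergence we know is Chen's~\cite{Chen2026}. From that paper we take the MDP, the estimator, and the plan of combining a return property of the mean field with Doob's inequality. Chen's orbit also guided the placement of our polygon. None of the lemmas or certificates of \cite{Chen2026} is used to prove nonconvergence here.

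\paragraph{Differential inclusions.}
Viewing an interpolated recursion as a perturbed solution of a differential inclusion, and passing to a limit by compactness, is the method of Bena\"im, Hofbauer and Sorin~\cite{BHS2005}. Faure and Roth~\cite{FR2010} build on it to prove convergence to an attractor with positive probability. Section~\ref{sec:lift} is an elementary instance of these ideas, proved in full.

\paragraph{Relay feedback.}
As the discount factor tends to one, our second example becomes a third-order linear system under relay feedback. Oscillation in such systems is classical, as is the use of symmetry to study half a cycle; see \AA str\"om~\cite{Astrom1995} and Johansson and Rantzer~\cite{JR1996}.

\section{The recursion and its mean field}\label{sec:setup}

Our MDPs have states $1,2,3$, actions $0,1$, costs $g$, transition probabilities $P$ and a discount factor $\alpha\in(0,1)$. A policy $\mu$ is written as the word $\mu(1)\mu(2)\mu(3)$. Its cost vector is $g_\mu$, its transition matrix is $P_\mu$, and its value is $J^\mu=(I-\alpha P_\mu)^{-1}g_\mu$. It is \emph{greedy} at $J$ if it minimizes every coordinate of $g_\mu+\alpha P_\mu J$. The set $G_\mu$ of points at which $\mu$ is greedy is closed. We write $D=\diag(q_1,q_2,q_3)$, and $|\cdot|$ for the Euclidean norm.

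\subsection{Sampling model}

Let $\mathcal F_t$ be the history before step $t$, and let $\mu_t$ be any $\mathcal F_t$-measurable policy that is greedy at $J_t$. Independently of the past and of each other, draw $I_t$ with law $q$ and a horizon $H$ with $\Prob(H=m)=(1-\alpha)\alpha^m$ for $m\ge0$. Follow $\mu_t$ from $I_t$ for $H$ transitions. If the final state is $j$, the return is $R_t=g_{\mu_t}(j)/(1-\alpha)$. Its conditional mean given $\mathcal F_t$ and $I_t=i$ is $\sum_m\alpha^m(P_{\mu_t}^mg_{\mu_t})(i)=J^{\mu_t}(i)$, so
\begin{equation}\label{eq:drift}
 \E[J_{t+1}-J_t\mid\mathcal F_t]=\gamma_tD(J^{\mu_t}-J_t).
\end{equation}

\subsection{Paths and return sections}

A \emph{path} is a locally Lipschitz curve $p:[0,\infty)\to\R^3$ such that, at almost every time $s$,
\begin{equation}\label{eq:path}
 \dot p=D(V-p)\quad\text{for some }V\in\co\{J^\mu:p(s)\in G_\mu\}.
\end{equation}
We call $V$ the \emph{target}, and write $p=(x,y,z)$ and $V=(X,Y,Z)$.

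Let $d$ be a nonconstant affine function. A path \emph{crosses} the plane $\{d=0\}$ at a time $T>0$ if $d(p(s))$ has one strict sign just before $T$ and the opposite strict sign just after. A nonempty compact set $B\subset\{d=0\}$ is a \emph{return section} if every path starting in $B$ later crosses the plane at a point of the relative interior of $B$. Multiplying $D$ by a positive constant only rescales time, so it does not affect this property.

\section{Main result}\label{sec:main}

In this section and the next, the MDP is that of Appendix~\ref{app:data}, and $q=(0.02,0.18,0.80)$.

\begin{proposition}[Return section]\label{prop:return}
The polygon $B$ defined in \eqref{eq:B} below is a return section.
\end{proposition}

\begin{theorem}[Positive-probability nonconvergence]\label{thm:main}
There is a constant $c_0$ such that, for every $J_0\in B$ and all deterministic stepsizes $\gamma_t\in(0,1]$ with $\sum_t\gamma_t=\infty$, the recursion \eqref{eq:rec} satisfies
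\begin{equation}\label{eq:main}
 \Prob(J_t\text{ does not converge})\ge1-c_0\sum_t\gamma_t^2 .
\end{equation}
For $\gamma_t=1/(t+N)$ with $N\ge2$, this probability is at least $1-c_0/(N-1)$, which is positive for large $N$.
\end{theorem}

Theorem~1 of \cite{Chen2026} asserts positive probability for one $N$ and one initial condition in the local basin of the cycle $C$ described there. By the orbit data in \cite[Appendix~A]{Chen2026}, $C$ switches from policy $100$ to policy $110$ at a point that rounds to $(-15,40,120)$. That switching point lies in $B$. So $J_0$ may be taken on $C$ itself, and Theorem~\ref{thm:main} contains Chen's statement.

\section{The return section}\label{sec:return}

Rescale time so that $D=\diag(1,9,40)$. Up to a positive factor, the one-step lookahead cost of action $1$ minus that of action $0$ in state $i$ is $d_i$, where
\begin{align*}
 d_1&=x-ay-(1-a)z+8.866, & a&=0.4332,\\
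 d_2&=(1-b)x+bz-y-20.985, & b&=0.5641,\\
 d_3&=cy+(1-c)z-x-9.025, & c&=0.9650.
\end{align*}
These constants are shown rounded, and all inequalities below allow for the rounding. Action $0$ is greedy in state $i$ when $d_i\ge0$, and action $1$ when $d_i\le0$. Eliminating $z$ gives
\begin{equation}\label{eq:elim}
\begin{aligned}
 b\,d_1+(1-a)d_2&=-6.89-0.811\,(y-x),\\
 (1-c)d_1+(1-a)d_3&=-4.80+0.532\,(y-x).
\end{aligned}
\end{equation}
The right sides cannot both be nonnegative, so $000$ is never greedy.

Define the affine functions
\[
 w=z-\kappa x,\qquad \theta=w+\frac{9\,d_2}{31b},\qquad\text{where }\kappa=\frac{8(1-b)}{31b}=0.1994\ldots
\]
Substituting in \eqref{eq:path} gives the identity on which the proof rests:
\begin{equation}\label{eq:key}
 \dot d_2+9d_2=31b\,\bigl(\theta(V)-w\bigr).
\end{equation}
The table lists the values of the seven remaining policies to within $0.01$, and the last two columns to within $0.1$. We call a policy \emph{high} or \emph{low} according as its action in state $2$ is $0$ or $1$.
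\begin{center}
\begin{tabular}{llrrrrr}
\toprule
 &$\mu$&$X$&$Y$&$Z$&$d_2(J^\mu)$&$\theta(J^\mu)$\\
\midrule
high&$001$&$137.99$&$156.24$&$127.10$&$-45.4$&$76.2$\\
    &$101$&$145.69$&$158.94$&$131.75$&$-42.1$&$81.0$\\
    &$100$&$143.73$&$157.65$&$128.44$&$-43.5$&$77.4$\\
\midrule
low &$110$&$9.71$&$-2.78$&$2.37$&$-12.6$&$-6.1$\\
    &$111$&$-35.17$&$-49.05$&$-50.17$&$-15.6$&$-51.2$\\
    &$010$&$-43.95$&$-51.13$&$-47.37$&$-15.7$&$-46.7$\\
    &$011$&$-85.83$&$-92.98$&$-93.91$&$-18.4$&$-86.3$\\
\bottomrule
\end{tabular}
\end{center}
All seven values are interior to the box $K=[-86,146]\times[-93,159]\times[-94,132]$. A path starting in $K$ is therefore interior to $K$ at all positive times. Set
\begin{equation}\label{eq:B}
 B=\{p\in K:\ d_2=0,\ x\ge-36,\ w\ge82\}.
\end{equation}
It is nonempty: take $x=0$ and $z=100$. By \eqref{eq:key} and the last column, along every path
\begin{equation}\label{eq:cross}
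 e^{9s}d_2\ \text{ strictly decreases where }w>81.5\text{, and strictly increases where }w<\theta(J^{011}).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:return}]
Consider a path starting in $B$. Initially $z\ge82-36\kappa>74$, and then $d_2=0$ gives $y>0$. By \eqref{eq:cross}, $d_2$ becomes negative at once. Let $T\le\infty$ be its next zero. Only low policies are greedy during $(0,T)$.

\medskip\noindent\textbf{Step 1: the low policies occur in order.}
We claim that during $(0,T)$ the policy can only move forward along the chain
\begin{equation}\label{eq:chain}
 110\ \longrightarrow\ (111\text{ or }010)\ \longrightarrow\ 011,
\end{equation}
with ties only at isolated times, and that
\begin{equation}\label{eq:above}
 y>Y\text{ and }z>Z\quad\text{for the value $(X,Y,Z)$ of each currently greedy policy.}
\end{equation}
Condition \eqref{eq:above} holds at small times. Every low value has $X>\max(Y,Z)$, and hence $d_1(V)>0>d_3(V)$. So, as long as \eqref{eq:above} holds,
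\begin{align*}
 \dot d_1+d_1&=d_1(V)+8a(y-Y)+39(1-a)(z-Z)>0,\\
 \dot d_3+d_3&=d_3(V)-8c(y-Y)-39(1-c)(z-Z)<0.
\end{align*}
Thus $e^sd_1$ strictly increases and $e^sd_3$ strictly decreases, which gives \eqref{eq:chain}. Both $Y$ and $Z$ decrease along the chain, and a coordinate above a fixed target does not reach it in finite time. Hence \eqref{eq:above} has no first time of failure, and the claim follows.

\medskip\noindent\textbf{Step 2: the last of them is $011$.}
Let $V$ be the value of the last policy used before $T$. It suffices to show that $x>\max(y,z)$ at all times close enough to $T$, since this implies $d_1>0>d_3$. If $T=\infty$, it holds because $p\to V$. If $T<\infty$, then $\dot d_2(T-)\ge0$, so \eqref{eq:key} gives $w\le\theta(V)<w(V)$ at time $T$. Hence $0<z-Z<\kappa(x-X)$. Since $\kappa<1$ and $Z<X$, we get $z<x$, and then $d_2=0$ gives $y<x$.

\medskip\noindent\textbf{Step 3: the slow coordinate lags.}
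Write $(\xi,\eta,\zeta)=p-J^{011}$. Let $s_0<T$ be the time at which the use of $110$ ends, with $s_0=0$ if it is not used. We show that
\begin{equation}\label{eq:lag}
 \eta\le(\xi/44)^9\qquad\text{on }[s_0,T).
\end{equation}
At time $s_0$ we have $y,z>-3$, and either $d_1\ge0$ or $d_3\le0$. With $h=y+3>0$, either inequality gives $x>-12.1+0.4h$. So $\xi>73+0.4h$ and $\eta<90+h$. As $(73/44)^9>90$, Bernoulli's inequality gives $(\xi/44)^9>90(1+3.6h/73)>\eta$.

After $s_0$, both $\xi$ and $\eta$ stay positive. With $(\xi_V,\eta_V,\zeta_V)=V-J^{011}$,
\[
 \frac{d}{ds}\log\frac{\xi^9}{\eta}=9\Bigl(\frac{\xi_V}{\xi}-\frac{\eta_V}{\eta}\Bigr).
\]
This is nonnegative under each of the three remaining policies, which proves \eqref{eq:lag}:
\begin{itemize}
\item Under $011$, $\xi_V=\eta_V=0$.
\item Under $111$, \eqref{eq:elim} gives $y-x>-9$, so $\eta>\xi-2$. Also $\eta>\eta_V>43$. Hence $\eta/\xi>0.9>\eta_V/\xi_V$.
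\item Under $010$, \eqref{eq:elim} gives $y>x$, so $\eta>\xi+7$. Also $\xi<232$ in $K$. Hence $\eta/\xi>1.03>\eta_V/\xi_V$.
\end{itemize}

\noindent\textbf{Step 4: the lag forces an upward crossing.}
At any point with $\xi=50$, $\zeta>0$ and $\eta\le(\xi/44)^9$,
\begin{equation}\label{eq:fifty}
 d_2=d_2(J^{011})+(1-b)\xi-\eta+b\zeta>-18.5+21.79-3.17>0 .
\end{equation}
So $\xi$ stays above $50$ from $s_0$ until $T$, including at $T$ if $T$ is finite.

Fix a point $(\xi,\eta,\zeta)$ of the $011$ phase. Under that policy it moves in time $s$ to $(\xi r,\eta r^9,\zeta r^{40})$, where $r=e^{-s}$, and there $d_2$ equals
\[
 F(r)=d_2(J^{011})+(1-b)\xi r-\eta r^9+b\zeta r^{40}.
\]
We have $F(0)<0$, $F(50/\xi)>0$ by \eqref{eq:fifty}, $F(1)<0$, and $F(r)>0$ for large $r$. By Descartes' rule of signs, a polynomial with four terms has at most three positive roots, counted with multiplicity. So $F$ has exactly one root in $(50/\xi,1)$, and it is simple. Therefore $T<\infty$ and $\dot d_2(T-)>0$. By \eqref{eq:key} and $\xi>50$, at time $T$
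\[
 w<\theta(J^{011})<-86\qquad\text{and}\qquad x>-36 .
\]
By \eqref{eq:cross}, the path passes into $\{d_2>0\}$.

\medskip\noindent\textbf{Step 5: the return to $B$.}
Restart the clock at $T$. Until $d_2$ next vanishes, $V$ is a convex combination of high values; we do not need to know which. In particular $\theta(V)>76$, and $x$ remains in $(-36,146)$. Hence
\[
 \frac{\dot w}{40}+w=Z-\kappa\,\frac{X+39x}{40}\in[97,139].
\]
Since $w>-124$ on $K$ and $w(0)<-86$, it follows that
\begin{equation}\label{eq:w}
 97-221e^{-40s}\le w\le139-225e^{-40s}.
\end{equation}
Insert the upper bound in \eqref{eq:key} and integrate:
\[
 \frac{e^{9s}d_2}{31b}\ge\int_0^s\bigl(225e^{-31u}-63e^{9u}\bigr)\,du\ge7\bigl(2-e^{-31s}-e^{9s}\bigr).
\]
The right side is concave and vanishes at $0$. It is positive at $s=0.07$, because $e^{-2.17}<0.12$ and $e^{0.63}<1.88$. So $d_2>0$ on $(0,0.07]$.

From time $0.07$ on, the lower bound in \eqref{eq:w} gives $w\ge97-221e^{-2.8}>83$. By \eqref{eq:key}, $\dot d_2\le-31b$ for as long as $d_2>0$. Thus $d_2$ vanishes in finite time, at an interior point of $K$ with $x>-36$ and $w>83$. This point is in the relative interior of $B$, and by \eqref{eq:cross} the path crosses the plane there.
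\end{proof}

\section{Stochastic lift}\label{sec:lift}

Nothing in the next two lemmas depends on the particular MDP. Fix a cube $Q=[-L,L]^3$. An \emph{$\varepsilon$-path} is a continuous curve $p:[0,\infty)\to Q$ for which there are piecewise constant functions $\mu(s)$ and $f(s)$ such that, for all $s'\ge s\ge0$,
\[
 \dist(p(s),G_{\mu(s)})\le\varepsilon,\qquad
 \bigl|f(s)-D(J^{\mu(s)}-p(s))\bigr|\le\varepsilon,\qquad
 \Bigl|p(s')-p(s)-\int_s^{s'}\!f\Bigr|\le\varepsilon .
\]
Paths, return sections and $\varepsilon$-paths make sense for any finite family of closed regions $G_\mu$ covering $\R^3$ and points $J^\mu$. The first lemma holds in that generality.

\begin{lemma}[Returns survive perturbation]\label{lem:robust}
If $B\subset\{d=0\}$ is a return section, then for some $\varepsilon>0$ no $\varepsilon$-path starting in $B$ converges.
\end{lemma}

\begin{proof}
We claim that, for some $\varepsilon>0$, every $\varepsilon$-path from $B$ reaches $\{|d|>\varepsilon\}$ and afterwards comes back to $B$. A time shift of an $\varepsilon$-path is an $\varepsilon$-path, so the claim can be applied repeatedly. By continuity the resulting excursions cannot accumulate at a finite time, and the lemma follows.

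If the claim is false, take $\varepsilon_k\to0$ and $\varepsilon_k$-paths $p_k$ from $B$ that violate it, with associated $\mu_k$ and $f_k$. The $f_k$ are uniformly bounded, and $p_k(s)$ is within $\varepsilon_k$ of $p_k(0)+\int_0^sf_k$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz curve $p$ with $p(0)\in B$.

This limit is a path. Indeed, let $p$ be differentiable at $s$. The regions are closed and finite in number, so for small $h$ and large $k$, each $\mu$ used by $\mu_k$ on $[s,s+h]$ satisfies $p(s)\in G_\mu$. On that interval $f_k$ is therefore within $O(h)+o(1)$ of the compact convex set $\co\{D(J^\mu-p(s)):p(s)\in G_\mu\}$, and so is its average. Letting $k\to\infty$ and then $h\to0$ gives \eqref{eq:path}.

Hence $p$ crosses the plane at some time $T$, in the relative interior of $B$. Choose an open ball $U$ about $p(T)$ with $U\cap\{d=0\}\subset B$. For a small $h>0$, the curve $p$ stays in $U$ on $[T-h,T+h]$, and $d$ has opposite strict signs at the two ends. For large $k$ the same is true of $p_k$, and $|d(p_k(T-h))|>\varepsilon_k$. By the intermediate value theorem $p_k$ then meets $B$, a contradiction.
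\end{proof}

\begin{lemma}[The iterates trace an $\varepsilon$-path]\label{lem:noise}
Suppose that $J_0\in Q$, $\max|g|\le(1-\alpha)L$, $\gamma_t\in(0,1]$ and $\sum_t\gamma_t=\infty$. Put $s_t=\sum_{k<t}\gamma_k$, and let $p$ be the piecewise linear curve with $p(s_t)=J_t$. For each $\varepsilon>0$, the probability that $p$ is an $\varepsilon$-path is at least $1-16L^2\varepsilon^{-2}\sum_t\gamma_t^2$.
\end{lemma}

\begin{proof}
We may assume that the bound is positive, so that $2L\gamma_t\le\varepsilon$ for all $t$. Each update replaces a coordinate by a convex combination of itself and $R_t\in[-L,L]$. Hence $J_t\in Q$ and $|J_{t+1}-J_t|\le2L\gamma_t$. On $[s_t,s_{t+1})$ take $\mu(s)=\mu_t$ and $f(s)=D(J^{\mu_t}-J_t)$. The first two requirements on an $\varepsilon$-path then hold.

By \eqref{eq:drift}, $S_t=J_t-J_0-\int_0^{s_t}f$ is a martingale with $\E|S_{t+1}-S_t|^2\le4L^2\gamma_t^2$. Doob's maximal inequality gives
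\[
 \Prob\Bigl(\sup_t|S_t|>\varepsilon/2\Bigr)\le16L^2\varepsilon^{-2}\sum_t\gamma_t^2 .
\]
Outside this event the third requirement holds too, because $p(s)-J_0-\int_0^sf$ is the linear interpolation of $(S_t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=200$, so that $B\subset Q$ and $\max|g|\le(1-\alpha)L$. Let $\varepsilon$ be given by Proposition~\ref{prop:return} and Lemma~\ref{lem:robust}. If $J_t$ converges, then so does its interpolation, which is therefore not an $\varepsilon$-path. Lemma~\ref{lem:noise} gives \eqref{eq:main} with $c_0=16L^2/\varepsilon^2$. Finally, $\sum_{t\ge0}(t+N)^{-2}\le1/(N-1)$.
\end{proof}

\section{Mechanism: an example with two greedy policies}\label{sec:mechanism}

The decision that drives the oscillation above is the one in state $2$. It compares the coordinate of intermediate speed with an average of the slow and the fast coordinates. Just after a switch, the fast coordinate reinforces the new decision. Later the slow coordinate, which has lagged behind, reverses it. The following MDP keeps only this feature.

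In every state, action $0$ costs $1-\alpha$ and action $1$ costs nothing. Action $1$ in state $2$ leads to state $1$ with probability $1/4$ and to state $3$ with probability $3/4$. Every other state--action pair leads to state $2$.

\begin{theorem}[Nearly uniform sampling]\label{thm:relay}
Let $n\ge1$ and $q=(n,n+1,n+2)/(3n+3)$. If $\alpha<1$ is close enough to $1$, then there is a constant $c_0$ such that \eqref{eq:main} holds for this MDP, with $J_0=(0.6,0.9,1)$ and stepsizes as in Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Put $d=x-4y+3z$. Only two policies are ever greedy. Policy $101$, with value $(\alpha,1,\alpha)$, is greedy where $d\ge4(1-\alpha)/\alpha$. Policy $111$, with value $0$, is greedy where $d\le4(1-\alpha)/\alpha$. As $\alpha\to1$ we obtain the system with target $\one=(1,1,1)$ on $\{d\ge0\}$ and target $0$ on $\{d\le0\}$, which is symmetric under $p\mapsto\one-p$. We show that the triangle
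\[
 B'=\{d=0,\ x\ge\tfrac12,\ z\le1,\ 3z-x-2\ge6^{-n-1}\},
\]
which contains $J_0$, is a return section of this limiting system.

Scale time so that $D=\diag(n,n+1,n+2)$. On $B'$, every target $\lambda\one$ with $0\le\lambda\le1$ gives $\dot d=2\lambda+x-3z<0$. So a path from $(x,y,z)\in B'$ enters $\{d<0\}$ and follows $(xr^n,yr^{n+1},zr^{n+2})$, where $r=e^{-s}$. Since $4y=x+3z$, along this curve
\[
 d=r^n(1-r)(x-3zr).
\]
The path next meets the plane at $r=x/(3z)\in[\frac16,\frac13)$. There its mirror image $(x',y',z')=\one-p$ satisfies
\[
 x'=1-xr^n>\tfrac12,\qquad z'<1,\qquad 3z'-x'-2=xr^n(1-r)>6^{-n-1}.
\]
So the path has reached the relative interior of $\one-B'$. By symmetry it then reaches the relative interior of $B'$, where it crosses the plane because $\dot d<0$.

Take $\varepsilon$ from Lemma~\ref{lem:robust} for the limiting system, with $L=1$. For $\alpha$ close to $1$, every $(\varepsilon/2)$-path of the MDP is an $\varepsilon$-path of the limiting system. Lemma~\ref{lem:noise} completes the proof.
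\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

A return section says little about the motion between returns. In particular, we have not reproved the existence of an attracting periodic orbit \cite[Proposition~1]{Chen2026}. That is finer information about the mean field, and the nonconvergence theorem does not need it.

\paragraph{Mildly nonuniform sampling.}
Chen~\cite[Section~8]{Chen2026} sketches a convergence proof for $\max_iq_i/\min_iq_i<1/\alpha$. In Theorem~\ref{thm:relay} this ratio is $1+2/n$. Hence no threshold above $1$ for the ratio guarantees convergence for all discount factors, even with three states.

\paragraph{Open problems.}
What is the best threshold for a given $\alpha$? Both examples use three distinct update rates; can \eqref{eq:rec} fail to converge when $q$ takes only two distinct positive values?

\appendix
\section{Counterexample data}\label{app:data}

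The MDP of \cite[Appendix~A]{Chen2026} has $\alpha=0.95$ and the following exact costs and transition probabilities.
\begin{center}
\begin{tabular}{crccc}
\toprule
state, action&cost&to $1$&to $2$&to $3$\\
\midrule
$1,0$&$2.8645365128$&$0.0083421983$&$0.5161392971$&$0.4755185046$\\
$1,1$&$6.2604856687$&$0.4115295055$&$0.3414919270$&$0.2469785675$\\
$2,0$&$8.8765458733$&$0.0176113658$&$0.9549690854$&$0.0274195488$\\
$2,1$&$-6.6644477357$&$0.3574261643$&$0.1754143753$&$0.4671594604$\\
$3,0$&$-4.4428868652$&$0.6791060489$&$0.0358694514$&$0.2850244997$\\
$3,1$&$-7.5034828348$&$0.3221209528$&$0.3803472570$&$0.2975317902$\\
\bottomrule
\end{tabular}
\end{center}
To check the table in Section~\ref{sec:return}, write $J^\mu=(X,X+u,X+v)$. Row $i$ of $J^\mu=g_\mu+\alpha P_\mu J^\mu$ says that $X/20$ equals the entry for state $i$ and action $\mu(i)$ below, where coefficients are rounded.
\[
\begin{array}{c|r|r}
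 i&\multicolumn{1}{c|}{\text{action }0}&\multicolumn{1}{c}{\text{action }1}\\\hline
 1& 2.86454+0.490332u+0.451743v& 6.26049+0.324417u+0.234630v\\
 2& 8.87655-0.092779u+0.026049v&-6.66445-0.833356u+0.443801v\\
 3&-4.44289+0.034076u-0.729227v&-7.50348+0.361330u-0.717345v
\end{array}
\]
Each policy value thus comes from two linear equations in $u$ and $v$. With $u=y-x$ and $v=z-x$, the right entry minus the left entry in row $i$ is a positive multiple of $d_i$.

\end{document}
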